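\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Age of Information with Correlated Sources:\\ Below Factor Two at Bounded Correlation Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weighted-sum average Age of Information (AoI) in the correlated-source model of Tripathi and Modiano, who gave policies within a factor of two of optimal. Let $d$ bound the correlation degree. When every source observes itself, this is the largest expected number of sources that hold information about any one source. First, we analyze a policy that needs no feedback, and show that it is within a factor $2d/(d+1)$ of optimal when correlations are $0/1$ and $d\ge2$. Then, for arbitrary weights and correlation probabilities, we give a polynomial-time algorithm with factor $2-c_d/d$ against all causal policies. The constants $c_d$ are positive, do not depend on the network size, and tend to $2$, although they are very small for moderate $d$. Finally, assuming the Unique Games Conjecture, we show that for $d\ge5$ it is NP-hard to approximate the optimal AoI within any factor below $2-4/d$. Under this conjecture and $\mathrm{P}\ne\mathrm{NP}$, the best approximation factor is therefore $2-\Theta(1/d)$.
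\end{abstract}

\section{Introduction}

A base station that tracks many processes over a shared channel must decide whom to listen to in each time-slot. Age of Information (AoI), the time since the latest delivered update was generated, is a standard measure of how well it does so \cite{kaul}. Much of the scheduling literature, for example \cite{kadota}, assumes that an update refreshes only the source that sent it.

Tripathi and Modiano \cite{tm} removed this assumption. In their model, an update from source $j$ also refreshes source $i$ with probability $p_{ji}$. Their main guarantee is that the best stationary randomized policy, and a max-weight policy derived from it, are within a factor of two of optimal \cite[Theorems 3 and 5]{tm}. Their proof gives slightly less than two, but the saving can vanish as the network grows. For $N$ uncorrelated sources of equal weight, the randomized policy has ratio exactly $2N/(N+1)$.

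We show that a saving of order $1/d$ is always available, where $d$ is a local quantity, the \emph{correlation degree}. A better schedule alone cannot prove this. When updates reach many sources with small probabilities, the lower bound of \cite{tm} can be far from the optimum. It is also not easy to raise that bound, since an optimal policy can use feedback to correct for unlucky transmissions. Our key step shows that if any policy comes close to the lower bound, then one of two simple policies beats the randomized policy.

In Sec.~\ref{sec:model}, we describe the model. In Sec.~\ref{sec:policies}, we analyze a random-phase policy and a two-choice policy. The first has ratio $2d/(d+1)$ for $0/1$ matrices when $d\ge2$. We then combine them into our main result, Theorem~\ref{thm:main}, which gives the factor $2-(2-o(1))/d$ for every matrix of degree at most $d$. In Sec.~\ref{sec:scaling}, we show that under the Unique Games Conjecture no efficient approximation saves more than $4/d$, unless $\mathrm P=\mathrm{NP}$.

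For uncorrelated sources and reliable channels, the problem is classical broadcast scheduling and has an approximation scheme \cite{ksy}. For $0/1$ matrices it is the probe scheduling problem of Cohen et al.\ \cite{cohen}. They proved NP-hardness and the factor of two for memoryless schedules, and used randomized periodic schedules for worst-case objectives. In the one-shot min-sum set cover problem on regular $d$-uniform hypergraphs, the ratio $2d/(d+1)$, and hardness approaching two for large $d$, are due to Feige, Lov\'asz and Tetali \cite{flt}. Other work on correlated sources considers state-dependent observations \cite{kalor}, estimation error \cite{ramakanth}, queueing \cite{erbayat} and inference penalties \cite{shisher}. We know of no earlier guarantee for the general model of \cite{tm} that stays bounded away from two at fixed degree.

\section{System Model}\label{sec:model}

There are $N$ sources with weights $w_i>0$, and a matrix $\mathbf P=(p_{ji})\in[0,1]^{N\times N}$ with no zero column. In slot $t$, one source $s(t)$ transmits. Let $D_i(t)$ indicate that its update contains information about source $i$; we call this a \emph{delivery} for $i$. Given the past and $s(t)=j$, the variables $D_i(t)$ are independent Bernoulli variables with means $p_{ji}$. As in \cite{tm}, the usual case is $p_{ii}=1$, but $p_{ii}<1$ is allowed.

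The \emph{correlation degree} is
\[
\deg(\mathbf P)=\max_i\frac{\sum_j p_{ji}}{\max_j p_{ji}}.
\]
When $p_{ii}=1$, this is the largest column sum. It never exceeds the largest number of nonzero entries in a column, and it can be bounded even if all entries are positive. Row sums are unrestricted. Throughout, $d$ is an integer with $\deg(\mathbf P)\le d$.

\subsection{Age of Information}

The ages start at $A_i(1)=1$. If $D_i(t)=1$ then $A_i(t+1)=1$, and otherwise $A_i(t+1)=A_i(t)+1$. A policy $\pi$ may use randomness and all past deliveries. Its cost is
\[
J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_i w_i\,\E A_i(t),
\]
and $J^{opt}=\inf_\pi J(\pi)$.

\subsection{Goal}

An \emph{$\alpha$-approximation} takes a rational instance and, in polynomial time, outputs a policy $\pi$ and a number $U$ with
\[
J(\pi)\le U\le\alpha J^{opt}.
\]
We require the certificate $U$ because long-run averages ignore transients. Without it, a policy could spend exponentially many slots searching for a good schedule. Our goal is to make $\alpha$ as small as possible.

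\section{Scheduling Policies}\label{sec:policies}

For a probability distribution $f$ on the sources, define
\[
r_i(f)=\sum_j f_jp_{ji},\qquad R(f)=\sum_i\frac{w_i}{r_i(f)},\qquad
\nu_i(f)=\frac{\sum_jf_jp_{ji}(1-p_{ji})}{r_i(f)}.
\]
We only use distributions with all $r_i(f)>0$. We call $\nu_i(f)\in[0,1]$ the \emph{noise} of source $i$. It is zero for $0/1$ matrices.

Let $W=\sum_iw_i$, and let $f^*$ minimize the convex function $R$, with value $R^*$. The stationary randomized policy with distribution $f$ has cost $R(f)$, and the lower bound of \cite{tm} is
\begin{equation}\label{eq:lb}
J^{opt}\ge (R^*+W)/2.
\end{equation}
This bound also follows from Lemma~\ref{lem:structure} below.

\subsection{Random-Phase Policy}

Draw independent phases $\phi_j$ uniformly from $[0,1)$. Give each source $j$ with $f_j>0$ the \emph{ticks} $(n+\phi_j)/f_j$, $n\in\mathbb Z$. In slot $t$, the policy $\pi^{rp}(f)$ schedules the owner of the $t$-th positive tick. Ordering by virtual time in this way is familiar from fair queueing. The policy needs no feedback, and the digits of the phases can be drawn as they are needed.

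\begin{theorem}\label{thm:rp}
If $\deg(\mathbf P)\le d$, then
\[
J(\pi^{rp}(f))\le U^{rp}(f):=W+\sum_i\frac{w_i}{r_i(f)}\left(1-\frac{(1-\nu_i(f))^2}{d+9}\right).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:rp}.\end{proof}

When the nonzero entries are bounded below, as in the geometric graph model of \cite{tm}, the same analysis gives explicit ratios.

\begin{theorem}\label{thm:explicit}
Suppose that each column of $\mathbf P$ has at most $k$ nonzero entries.
\begin{enumerate}
\item[(a)] If $\mathbf P$ is a $0/1$ matrix and $k\ge2$, then $J(\pi^{rp}(f^*))\le\frac{2k}{k+1}J^{opt}$.
\item[(b)] If all nonzero entries are at least $p\in(0,1)$, and $\beta=p/\ln\frac1{1-p}$, then
\[
\min\{R^*,\,J(\pi^{rp}(f^*))\}\le\frac{2(k+1)}{k+2-\beta^{k+1}}\,J^{opt}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:explicit}.\end{proof}

For example, (a) gives $4/3$ at $k=2$, and (b) gives less than $1.69$ at $k=4$, $p=0.7$. However, the ratio in (b) tends to two as $p\to0$. For noisy sources we use feedback.

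\subsection{Two-Choice Policy}

Consider the max-weight score of \cite{tm}, formed from a distribution $f$:
\[
G_j(\mathbf A)=\sum_i\frac{w_ip_{ji}}{r_i(f)}A_i .
\]
Define
\[
\sigma(f)=\sum_{j,k}f_jf_k\max_i\frac{\nu_i(f)\,w_i\,|p_{ji}-p_{ki}|}{r_i(f)^2},\qquad \eta=\frac{\sigma(f)}{8R(f)}.
\]
Replacing the maximum by a sum shows that $\sigma(f)\le2R(f)$, so $\eta\le1/4$.

In each slot, the policy $\pi^{tc}(f)$ draws $j$ and $k$ independently from $f$. With probability $1-\eta$ it schedules $j$. Otherwise it schedules whichever of the two has the larger score. The idea of comparing two random candidates comes from load balancing \cite{azar}.

\begin{theorem}\label{thm:tc}
For every $\mathbf P$,
\[
J(\pi^{tc}(f))\le U^{tc}(f):=R(f)-\frac{\sigma(f)^2}{64R(f)}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:tc}.\end{proof}

\subsection{Combined Policy}\label{sec:combined}

To decide between these policies, we normalize the matrix. Given positive numbers $\hat r_i$, put
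\[
\hat R=\sum_i\frac{w_i}{\hat r_i},\qquad a_i=\frac{w_i}{\hat r_i\hat R},\qquad q_{ji}=\frac{a_ip_{ji}}{\hat r_i}.
\]
Then $\sum_ia_i=1$. We call the $\hat r_i$ \emph{reference rates} if $\sum_iq_{ji}\le1$ for every $j$. The first-order optimality condition at $f^*$ says that the numbers $r_i(f^*)$ are reference rates. Each column of $(q_{ji})$ is a multiple of a column of $\mathbf P$ and has entries at most one, so
\begin{equation}\label{eq:col}
\sum_jq_{ji}\le d\quad\text{for every }i.
\end{equation}

Set
\[
\eps=\frac1{400\lceil d^{1/9}\rceil},\qquad \tau=\eps^2 .
\]
An entry $(j,i)$ is \emph{light} if $q_{ji}\le\tau$. Any other entry is \emph{heavy} if $p_{ji}\ge4\hat r_i$, and \emph{slow} otherwise. The noisy mass and the heavy mass of source $i$ are the linear functions
\[
Z_i(f)=\sum_jf_jq_{ji}(1-p_{ji}),\qquad H_i(f)=\sum_{j:\,(j,i)\text{ heavy}}f_jq_{ji}.
\]

The next lemma is the main new ingredient. It shows that a policy can come close to \eqref{eq:lb} only if its noisy mass is matched by heavy mass.

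\begin{lemma}\label{lem:structure}
Let $\deg(\mathbf P)\le d$ and fix reference rates. Let $\pi$ be any policy of finite cost, and write $2J(\pi)=(1+\delta)\hat R$. Then $\delta\ge0$, and there is a distribution $g$ such that
\begin{enumerate}
\item[(a)] $R(g)+W\le2J(\pi)$;
\item[(b)] if $\delta\le\eps^3$, then $\sum_i\big(Z_i(g)-4H_i(g)\big)^+\le77\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:structure}.\end{proof}

Informally, such a policy must deliver almost periodically, so it must retry soon after a failed attempt. To retry through light entries, it needs a transmitter for which many of the observed sources have just been unlucky. Independence makes this rare, and \eqref{eq:col} limits the number of transmitters it can choose from.

The \emph{combined algorithm} computes reference rates and up to three candidates:
\begin{enumerate}
\item the stationary randomized policy for a minimizer $f$ of $R$, with certificate $R(f)$;
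\item $\pi^{rp}(f)$, where $f$ minimizes $R$ subject to $\sum_iZ_i(f)\le81\eps$, with certificate $U^{rp}(f)$;
\item $\pi^{tc}(f)$, where $f$ minimizes $R$ subject to $\sum_i\min\{Z_i(f),H_i(f)\}\ge\eps$, with certificate $U^{tc}(f)$.
\end{enumerate}
All three programs are convex. The algorithm skips infeasible ones, solves the others to the accuracy given in Appendix~\ref{app:main}, and returns the candidate with the smallest certificate.

\begin{theorem}[Main result]\label{thm:main}
There are constants $c_d>0$, with $c_d\to2$ as $d\to\infty$, such that the combined algorithm is a
\[
\Big(2-\frac{c_d}{d}\Big)\text{-approximation}
\]
for every $N$, all positive weights, and every matrix with $\deg(\mathbf P)\le d$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

In particular, $\inf_dc_d>0$. The proof gives $c_d$ explicitly. We have not optimized it, and it approaches $2$ only for extremely large $d$. At small degrees, Theorem~\ref{thm:explicit} gives much better numbers for matrices without small positive entries.

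\section{Scaling}\label{sec:scaling}

We now show that the saving must decay like $1/d$. We assume Khot's Unique Games Conjecture \cite{khot}, in the form stated in Appendix~\ref{app:hard}. A proof of the conjecture was recently announced \cite{ugt}.

\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture. For every integer $d\ge5$ and every $1\le\alpha<2-4/d$, it is NP-hard to approximate $J^{opt}$ within the factor $\alpha$. This holds even for $0/1$ matrices with unit diagonal and degree at most $d$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

Let $\alpha_d$ be the infimum of the factors achievable at degree at most $d$. Under the conjecture and $\mathrm P\ne\mathrm{NP}$, Theorems~\ref{thm:main} and~\ref{thm:hard} give
\[
2-\frac4d\;\le\;\alpha_d\;\le\;2-\frac{2-o(1)}d .
\]

\section{Conclusion}

We improved the factor of two for correlated sources by a term of order $1/d$, for arbitrary weights and correlation probabilities at degree at most $d$. This order is optimal under the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. The leading constant, which then lies between $2$ and $4$, remains open. So does a numerically strong guarantee for arbitrary matrices of small degree.

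\appendix

\section{Proof of Theorem~\ref{thm:rp}}\label{app:rp}

Fix a source $i$, and write $p_j=p_{ji}$, $r=r_i(f)$ and $\bar p=1-\nu_i(f)$. Let $\bar A$ be the upper limit of its expected time-average age. Mark each tick of $j$, including the negative ones, as successful independently with probability $p_j$. Define
\[
u_j(t)=f_jt-\lfloor f_jt\rfloor,\qquad Q_j(t)=(1-p_j)^{\lfloor f_jt\rfloor},\qquad S_j=Q_j(1-p_ju_j),
\]
with $0^0=1$. The nonincreasing function $S_j(t)$ is the probability that a fixed interval of length $t$ contains no successful tick of $j$. Put $S=\prod_jS_j$ and $\Theta=\int_0^\infty S(t)\,dt$.

\paragraph{From ticks to slots.}
For a tick $x$, let $\tilde A(x)$ count the ticks $x'\le x$ such that $(x',x]$ contains no successful tick. If $x$ is the $t$-th positive tick, then $A_i(t+1)\le\tilde A(x)$. The first $T$ positive ticks lie in $(0,T+N]$, and the marked tick process is stationary. Hence
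\[
\bar A\le\sum_jf_j\,\E[\tilde A(0)\mid\phi_j=0].
\]
We count separately the tick $x'=0$, the earlier ticks of $j$, and the ticks of each $k\ne j$, which have intensity $f_k$. If $k$ has a tick at $-t$, then for almost every $t$ the interval $(-t,0]$ contains $\lfloor f_jt\rfloor+1$ ticks of $j$ and $\lfloor f_kt\rfloor$ ticks of $k$. Therefore
\begin{equation}\label{eq:palm}
\bar A\le1+\sum_jf_j\sum_{n\ge1}S(n/f_j)+\sum_{j\ne k}f_jf_k\int_0^\infty(1-p_j)Q_jQ_k\prod_{l\ne j,k}S_l\,dt .
\end{equation}
Monotonicity gives $\sum_{n\ge1}S(n/f_j)\le f_j\Theta$. Also,
\begin{align*}
(1-p_j)Q_jQ_k&=\big(S_j-p_jQ_j(1-u_j)\big)\big(S_k+p_kQ_ku_k\big)\\
&\le S_jS_k+S_jp_kQ_ku_k-S_kp_jQ_j(1-u_j).
\end{align*}
Substituting both bounds in \eqref{eq:palm}, we get
\[
\bar A\le1+\Theta+\sum_jf_j(1-f_j)p_j\int_0^\infty Q_j(2u_j-1)\prod_{l\ne j}S_l\,dt .
\]
On each interval $[n/f_j,(n+1)/f_j)$, the factor $Q_j$ is constant, $2u_j-1$ is increasing with mean zero, and the product is nonincreasing. So each integral is at most zero, and
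\begin{equation}\label{eq:slots}
\bar A\le1+\Theta .
\end{equation}

\paragraph{Bounding $\Theta$.}
Write $f_jt=n+u$ with $n$ an integer and $0\le u<1$. We have $-\ln(1-x)\ge x+x^2/2$, and Cauchy--Schwarz gives $n+u^2\ge(n+u)^2/(n+1)$. Thus
\[
-\ln S_j(t)\ge p_jf_jt+\frac{p_j^2(f_jt)^2}{2(1+f_jt)} .
\]
Let $y=rt$. Note that $\sum_jp_j^2f_jt=\bar py$ and $\sum_jp_j^2\le d$. Summing over $j$ and applying Cauchy--Schwarz again,
\[
-\ln S(t)\ge y+\frac{(\sum_jp_j^2f_jt)^2}{2\sum_jp_j^2(1+f_jt)}\ge y+h(y),\qquad h(y)=\frac{\bar p^2y^2}{2(d+y)} .
\]
Since $1-e^{-h}\ge h/(1+h)$,
\[
1-r\Theta\ge\int_0^\infty e^{-y}\big(1-e^{-h(y)}\big)dy\ge\bar p^2\int_0^\infty\frac{y^2e^{-y}/2}{d+y+y^2/2}\,dy\ge\frac{\bar p^2}{d+9}.
\]
The last step is Jensen's inequality for the density $y^2e^{-y}/2$, whose first two moments are $3$ and $12$. Combining this with \eqref{eq:slots} and summing with weights $w_i$ proves the theorem. \qed

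\section{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}

We use the notation of Appendix~\ref{app:rp} with $f=f^*$.

(a) If $p_j=1$ then $S_j(t)=(1-f_jt)^+$. The AM--GM inequality gives $S(t)\le((1-rt/k)^+)^k$, so $\Theta\le c/r$ with $c=k/(k+1)$.

In \eqref{eq:palm}, only indices $j$ with $p_j=0$ contribute, and their total frequency is $1-r$. The first sum, together with the pairs in which both entries are zero, is at most $(1-r)^2\Theta$. The remaining pairs contribute $(1-r)\int_0^\infty(-S')\,dt=1-r$. Therefore
\[
\bar A\le2-r+\frac{c(1-r)^2}r=c\Big(\frac1r+1\Big)+(2-3c)-(1-c)r\le c\Big(\frac1r+1\Big),
\]
because $c\ge2/3$. The cost is at most $c(R^*+W)$, and \eqref{eq:lb} finishes the proof.

(b) Define the convex function $\psi(y)=\int_0^ydz/\max\{1-z,\beta\}$. If $p_j\ge p$, then $-\ln(1-p_j)\ge p_j/\beta$. Writing $f_jt=n+u$ as before,
\[
-\ln S_j(t)\ge np_j/\beta-\ln(1-p_ju)\ge\psi(p_jf_jt).
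\]
By Jensen's inequality, $S(t)\le e^{-k\psi(rt/k)}$. Hence
\[
r\Theta\le k\int_0^{1-\beta}(1-z)^kdz+\beta^{k+1}=1-\gamma,\qquad \gamma=\frac{1-\beta^{k+1}}{k+1}.
\]
By \eqref{eq:slots}, the random-phase policy costs at most $(1-\gamma)R^*+W$. Averaging this bound and $R^*$ with weights $1$ and $\gamma$ shows that the smaller is at most $(R^*+W)/(1+\gamma)$. Now apply \eqref{eq:lb}. \qed

\section{Proof of Theorem~\ref{thm:tc}}\label{app:tc}

We omit the argument $f$. Put
\[
C(\mathbf A)=\sum_iw_iA_i=\sum_jf_jG_j(\mathbf A),\qquad \Gamma(\mathbf A)=\sum_{j,k}f_jf_k|G_j(\mathbf A)-G_k(\mathbf A)|.
\]
As in \cite{tm}, the Lyapunov function $\sum_iw_iA_i/r_i$ has one-slot drift equal to $R$ minus the expected score of the scheduled source. Under our policy, the drift is $R-C(\mathbf A)-\frac\eta2\Gamma(\mathbf A)$.

Call a slot \emph{ordinary} if the policy takes the branch of probability $1-\eta$. Let $B_i(t)\ge A_i(t)$ be the age obtained by counting only deliveries in ordinary slots. The triangle inequality gives $\Gamma(\mathbf B)\le\Gamma(\mathbf A)+2(C(\mathbf B)-C(\mathbf A))$. So the drift is at most
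\begin{equation}\label{eq:drift}
R-(1+\eta)C(\mathbf A)+\eta C(\mathbf B)-\tfrac\eta2\Gamma(\mathbf B).
\end{equation}
The age $B_i$ resets independently in each slot with probability $b_i=(1-\eta)r_i$. Hence $\E C(\mathbf B(t))\to R/(1-\eta)$.

Next, condition on the set of ordinary slots and on the sources scheduled in them. The processes $B_1,\dots,B_N$ are then independent. Let $B_i'$ be a conditionally independent copy of $B_i$. Unconditionally, $\min\{B_i,B_i'\}$ resets independently in each slot with probability
\[
(1-\eta)\sum_jf_j(2p_{ji}-p_{ji}^2)=b_i(1+\nu_i).
\]
It follows that
\[
\E|B_i(t)-B_i'(t)|\to\frac2{b_i}-\frac2{b_i(1+\nu_i)}\ge\frac{\nu_i}{b_i}.
\]
Replacing $B_i$ by $B_i'$ does not change the law of $\mathbf B$. By the triangle inequality, for all $i,j,k$,
\[
2\,\E|G_j(\mathbf B)-G_k(\mathbf B)|\ge\frac{w_i|p_{ji}-p_{ki}|}{r_i}\,\E|B_i-B_i'|.
\]
Choosing the best $i$ for each pair $(j,k)$ gives $\liminf_t\E\Gamma(\mathbf B(t))\ge\sigma/(2(1-\eta))$.

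Finally, average \eqref{eq:drift} over time. The Lyapunov function is nonnegative, so the cost $J$ satisfies $(1+\eta)J\le(R-\eta\sigma/4)/(1-\eta)$. With $\sigma=8\eta R$,
\[
J\le R\,\frac{1-2\eta^2}{1-\eta^2}\le R(1-\eta^2)=R-\frac{\sigma^2}{64R}.
\]
This proves the theorem. \qed

\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

Write $\av Y=\lim\frac1T\sum_{t\le T}\E Y(t)$, along a subsequence of horizons on which the finitely many averages below converge. Let $g_j=\av{\ind\{s(t)=j\}}$, so that $\av{D_i}=r_i(g)$. We abbreviate
\[
p_i(t)=p_{s(t)i},\qquad q_i(t)=q_{s(t)i},\qquad x_i(t)=\hat r_iA_i(t).
\]

\paragraph{Step 1: deliveries are almost periodic.}
Cut the slots $1,\dots,T$ after each delivery for $i$. If the pieces have lengths $\ell_1,\ell_2,\dots$, then $2\sum_{t\le T}A_i(t)-T=\sum_n\ell_n^2$. A piece that ends with a delivery in slot $t$ has length $A_i(t)$. For any $r>0$, the identity $r^2\ell^2=(r\ell-1)^2+2r\ell-1$ gives
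\begin{equation}\label{eq:square}
r^2\big(2\av{A_i}-1\big)\ge\av{p_i(rA_i-1)^2}+2r-r_i(g).
\end{equation}
Since $\av{A_i}$ is finite, taking $r$ small shows that $r_i(g)>0$. Taking $r=r_i(g)$ gives $2\av{A_i}\ge1+1/r_i(g)$, which proves (a).

Now take $r=\hat r_i$, multiply by $a_i/\hat r_i$, and sum over $i$. We have $a_i\hat r_i=w_i/\hat R$ and $\sum_ia_ir_i(g)/\hat r_i=\sum_{j,i}g_jq_{ji}\le1$. Therefore
\begin{equation}\label{eq:periodic}
\sum_i\av{q_i(x_i-1)^2}+\frac W{\hat R}\le\delta .
\end{equation}
In particular, $\delta\ge0$. Assume from now on that $\delta\le\eps^3$.

Say that $i$ is \emph{due} in slot $t$ if $|x_i(t)-1|\le1/4$. Put $O_i=\av{q_i\ind\{i\text{ not due}\}}$. By \eqref{eq:periodic},
\begin{equation}\label{eq:off}
\sum_iO_i\le16\delta .
\end{equation}

\paragraph{Step 2: slow entries have little mass.}
Let $L_i=\sum_{j:(j,i)\text{ slow}}g_jq_{ji}$. Two slots in which $A_i=m$ are at least $m$ apart, so $\av{\ind\{A_i=m\}}\le1/m$. At most $2\eps/\hat r_i+1$ integers $m$ satisfy $|\hat r_im-1|\le\eps$, and each has $1/m\le2\hat r_i$. Thus $\av{\ind\{|x_i-1|\le\eps\}}\le4\eps+2\hat r_i$. Slow entries satisfy $q_{ji}<4a_i$, so \eqref{eq:periodic} gives
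\begin{equation}\label{eq:slow}
\sum_iL_i\le\frac\delta{\eps^2}+\sum_i4a_i(4\eps+2\hat r_i)\le17\eps+8\delta\le18\eps .
\end{equation}

\paragraph{Step 3: noise forces retries.}
Let $V_i(t)$ be the sum of $p_i(u)$ over the slots $u<t$ in which $i$ was due and which follow its latest delivery before $t$, if there is one. Put $v_i=\min\{V_i/2,1\}$.

Given the past and $s(t)$, the variable $v_i$ resets to zero with probability $p_i$. Otherwise it does not decrease, and it increases by $p_i/2$ if $i$ is due and $V_i\le1$. Since $v_i$ is bounded, its average drift is zero. Hence
\[
\av{p_i(1-p_i)\ind\{i\text{ due},\,V_i\le1\}}\le2\av{p_iv_i}.
\]
If $V_i>1$, then $p_i(1-p_i)\le2p_iv_i$ directly. Adding the two cases and multiplying by $a_i/\hat r_i$,
\begin{equation}\label{eq:retry}
Z_i(g)=\av{q_i(1-p_i)}\le O_i+4\av{q_iv_i}.
\end{equation}

\paragraph{Step 4: light entries cannot supply the retries.}
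Let $\xi_i(t)=v_i(t)$ if $i$ is due, and $\xi_i(t)=-1$ otherwise. We claim that for every fixed set $I$ of sources,
\begin{equation}\label{eq:light}
\sum_{i\in I}\av{q_i\,\xi_i\,\ind\{(s(t),i)\text{ light}\}}\le\eps .
\end{equation}

Number the sources so that $\hat r_1\ge\dots\ge\hat r_N$. Fix a level $\theta=2^{-l}\tau$ with $l\ge0$, and a threshold $z>0$. Define
\[
I_j=\{i\in I:\theta/2<q_{ji}\le\theta\},\qquad M_{jk}(t)=\sum_{i\in I_j,\ i\ge k}q_{ji}\xi_i(t).
\]
In every slot and for every $j$,
\begin{equation}\label{eq:tail}
\sum_{i\in I_j}q_{ji}\xi_i\le z+\sum_{k\in I_j}q_{jk}\ind\{k\text{ due},\ M_{jk}>z\}.
\end{equation}
To see this, take the first $k_0\in I_j$ with $M_{jk_0}\le z$, or $k_0=N+1$ if there is none. The terms with index at least $k_0$ sum to at most $z$. Each earlier $k\in I_j$ has $M_{jk}>z$ and $\xi_k\le\ind\{k\text{ due}\}$.

Fix $j$ and $k\in I_j$. Divide time into blocks of $\lceil1/(4\hat r_k)\rceil$ slots, and consider the block that starts at slot $b$. For $i\in I_j$ with $i\ge k$, put $b_i=b-1/(2\hat r_i)$. Call a slot $u\ge b_i$ \emph{watched for $i$} if there was no delivery for $i$ in $[b_i,u)$. This is determined before slot $u$. Define
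\[
Y_i(t)=\sum_{u<t,\ u\text{ watched for }i}\Big(\frac{p_i(u)}2-D_i(u)\Big).
\]
If $D$ is Bernoulli with mean $p$ and $0\le\lambda\le1$, then
\[
\E e^{-\lambda D}=1-p(1-e^{-\lambda})\le e^{-\lambda p/2}.
\]
Deliveries for different sources are conditionally independent. Therefore
\[
\exp\Big(\sum_{i\in I_j,\ i\ge k}\frac{q_{ji}}\theta\,Y_i(t)\Big)
\]
is a nonnegative supermartingale that starts at one.

We next check that $Y_i(t)\ge\xi_i(t)$ for every $t$ in the block. At most one watched slot has a delivery, so $Y_i\ge-1$ always. Suppose that $i$ is due at $t$. Since $t-b<1/(4\hat r_k)\le1/(4\hat r_i)$, we have
\[
t-b_i<\frac3{4\hat r_i}\le A_i(t).
\]
So there was no delivery for $i$ in $[b_i,t)$, and all these slots are watched. Every slot $u$ that contributes to $V_i(t)$ satisfies $t-u=A_i(t)-A_i(u)\le1/(2\hat r_i)$, and hence $u\ge b_i$. Thus $Y_i(t)\ge V_i(t)/2\ge\xi_i(t)$.

By the maximal inequality for nonnegative supermartingales, the probability that $M_{jk}(t)>z$ for some $t$ in the block is at most $e^{-z/\theta}$. Moreover, the block contains at most one delivery for $k$ at which $k$ is due, because after a delivery its age stays below $1/(4\hat r_k)$ until the block ends. Hence
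\[
\E\sum_{t\text{ in the block}}D_k(t)\,\ind\{s(t)=j,\ k\text{ due},\ M_{jk}(t)>z\}\le e^{-z/\theta}.
\]
The indicator is determined by the past and $s(t)$, so we may replace $D_k(t)$ by $p_{jk}$. Divide by the block length and multiply by $a_k/\hat r_k$ to get
\[
\av{q_{jk}\ind\{s(t)=j,\ k\text{ due},\ M_{jk}>z\}}\le4a_ke^{-z/\theta}.
\]

By \eqref{eq:col}, each $k$ belongs to at most $2d/\theta$ of the sets $I_j$. Applying \eqref{eq:tail} with $j=s(t)$, we see that level $\theta$ contributes at most $z+(8d/\theta)e^{-z/\theta}$ to the left side of \eqref{eq:light}. Choose $z=\theta\ln(8d/\theta^2)$. Summing over levels gives at most
\[
\sum_{l\ge0}2^{-l}\tau\Big(1+\ln\frac{8d}{\tau^2}+l\ln4\Big)=2\eps^2\ln\frac{32ed}{\eps^4}.
\]
With $n=\lceil d^{1/9}\rceil$, the last logarithm is at most $29+13\ln n\le200n=1/(2\eps)$. This proves \eqref{eq:light}.

\paragraph{Step 5: conclusion.}
Split $\av{q_iv_i}$ in \eqref{eq:retry} by the type of the entry $(s(t),i)$. Use $v_i\le1$ for heavy and slow entries, and $v_i\le\xi_i+2\cdot\ind\{i\text{ not due}\}$ for light ones. We obtain
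\[
Z_i(g)-4H_i(g)\le9O_i+4L_i+4\av{q_i\xi_i\ind\{(s(t),i)\text{ light}\}}.
\]
Sum over $I=\{i:Z_i(g)>4H_i(g)\}$. By \eqref{eq:off}, \eqref{eq:slow} and \eqref{eq:light}, the total is at most $144\delta+72\eps+4\eps\le77\eps$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Define
\[
\kappa=\min\Big\{\frac{\eps^8}{2^{17}},\ \frac{1-164\eps}{d+9}\Big\},\qquad \zeta=\eps\kappa,\qquad c_d=2d(1-2\eps)\kappa .
\]
These numbers are positive, and $\kappa\le\eps^3$. As $d\to\infty$, we have $\eps\to0$ and $d\eps^8\to\infty$, so $c_d\to2$.

Given reference rates and a distribution $f$, put $\rho_i=r_i(f)/\hat r_i$ and $\Delta=R(f)/\hat R-1$. Since $\sum_ia_i\rho_i=\sum_{j,i}f_jq_{ji}$ and $\sum_ia_i/\rho_i=1+\Delta$,
\begin{equation}\label{eq:stable}
\sum_ia_i\rho_i\le1,\qquad \sum_ia_i\frac{(\rho_i-1)^2}{\rho_i}\le\Delta .
\end{equation}

\paragraph{Computation.}
The first program is unchanged if we add the constraints $r_i(f)\ge w_i/R(\text{uniform})$. On this rational polytope, $R$ is convex, with a Lipschitz constant of polynomial bit length. So the ellipsoid method minimizes it to polynomially many bits in polynomial time.

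Apply \eqref{eq:stable} with the reference rates $r_i(f^*)$, for which $a_i\ge w_i/R^*$. It shows that polynomially many bits suffice to obtain a rational $f^\circ$ with $|r_i(f^\circ)/r_i(f^*)-1|\le\zeta/10$ for all $i$. Set
\[
\lambda=\frac1{R(f^\circ)}\max_j\sum_i\frac{w_ip_{ji}}{r_i(f^\circ)^2}\le(1-\zeta/10)^{-2}\le1+\zeta,\qquad \hat r_i=\lambda\, r_i(f^\circ).
\]
Then $\hat R=R(f^\circ)/\lambda$ and $\max_j\sum_iq_{ji}=1$. So these are rational reference rates, and the first candidate has certificate $R(f^\circ)\le(1+\zeta)\hat R$.

To the other two programs we add the constraints $r_i(f)\ge w_i/(2\hat R)$, which hold whenever $R(f)\le2\hat R$. We express the minima in the third program by auxiliary variables. The feasible sets are then rational polytopes. In each nonempty one, we find a feasible point within $\zeta\hat R$ of the minimum.

\paragraph{The guarantee.}
Let $U$ be the certificate returned. Take any policy $\pi$ of finite cost, with $\delta$ and $g$ as in Lemma~\ref{lem:structure}. It suffices to prove
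\begin{equation}\label{eq:goal}
\frac U{J(\pi)}\le2-\frac{2(\kappa-\zeta)}{1+\eps^3},
\end{equation}
because the right side is at most $2-c_d/d$. If $\delta>\eps^3$, the first candidate gives $U/J(\pi)\le2(1+\zeta)/(1+\eps^3)$, which implies \eqref{eq:goal}.

Now let $\delta\le\eps^3$. We show that $U\le(1+\delta+\zeta-\kappa)\hat R$, which also implies \eqref{eq:goal}. If $g$ is feasible for the second or third program, then by Lemma~\ref{lem:structure}(a) the computed solution $f$ of that program satisfies
\begin{equation}\label{eq:near}
R(f)+W\le(1+\delta+\zeta)\hat R,\qquad \Delta\le2\eps^3 .
\end{equation}
Below, $\rho_i$, $\nu_i$, $Z_i$ and $H_i$ refer to this $f$ unless an argument is shown. Note that $Z_i=a_i\rho_i\nu_i$.

\medskip\noindent\textbf{Case 1:} $\sum_i\min\{Z_i(g),H_i(g)\}<\eps$.
For nonnegative numbers, $Z\le(Z-4H)^++4\min\{Z,H\}$. So Lemma~\ref{lem:structure}(b) gives $\sum_iZ_i(g)\le81\eps$, and $g$ is feasible for the second program. By \eqref{eq:stable} and Cauchy--Schwarz, $\sum_ia_i|\rho_i-1|\le\sqrt\Delta\le\eps$. Hence $\sum_ia_i\nu_i\le\sum_iZ_i+\eps\le82\eps$, and
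\[
\sum_i\frac{a_i(1-\nu_i)^2}{\rho_i}\ge\sum_ia_i\big(2(1-\nu_i)-\rho_i\big)\ge1-164\eps .
\]
Thus $U^{rp}(f)\le W+R(f)-\kappa\hat R$, and \eqref{eq:near} gives the required bound.

\medskip\noindent\textbf{Case 2:} $\sum_i\min\{Z_i(g),H_i(g)\}\ge\eps$.
Now $g$ is feasible for the third program. Let $(j,i)$ be heavy, with $\rho_i\le2$. Then
\[
\sum_kf_k|p_{ji}-p_{ki}|\ge p_{ji}-\rho_i\hat r_i\ge p_{ji}/2,
\]
and therefore
\[
\sum_kf_k\max_{l}\frac{\nu_lw_l|p_{jl}-p_{kl}|}{r_l(f)^2}\ge\frac{\hat R\,\nu_i\,q_{ji}}{2\rho_i^2}\ge\frac{\hat R\tau\nu_i}8 .
\]
For fixed $j$, combine these inequalities with the weights $q_{ji}$, whose sum is at most one. Then average over $j$ with weights $f_j$. Writing $m_i=\min\{Z_i,H_i\}$, and using Cauchy--Schwarz with \eqref{eq:stable} in the last step,
\[
\sigma(f)\ge\frac{\hat R\tau}8\sum_{\rho_i\le2}H_i\nu_i\ge\frac{\hat R\tau}8\sum_{\rho_i\le2}\frac{m_i^2}{a_i\rho_i}\ge\frac{\hat R\tau}8\Big(\sum_{\rho_i\le2}m_i\Big)^2 .
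\]
If $\rho_i>2$, then $m_i\le a_i\rho_i\le4a_i(\rho_i-1)^2/\rho_i$. These sources contribute at most $4\Delta\le\eps/2$ to the sum $\sum_im_i\ge\eps$. So $\sigma(f)\ge\hat R\eps^4/32$. Since $R(f)\le2\hat R$, we get $U^{tc}(f)\le R(f)-2^{-17}\eps^8\hat R$, and \eqref{eq:near} again gives the required bound.

\medskip
Theorems~\ref{thm:rp} and~\ref{thm:tc} show that the returned policy costs at most $U$. Taking the infimum over $\pi$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

The reduction follows the long-code method of \cite{kkmo}, with a pairwise independent test as in \cite{am}. We use two outside statements.

\paragraph{Unique games.}
An instance is a biregular bipartite graph on $\mathcal U\cup\mathcal V$ with a permutation $\varphi_{uv}$ of $[n]$ on each edge. A labeling $\ell$ satisfies the edge if $\varphi_{uv}(\ell(v))=\ell(u)$. The conjecture, in its standard biregular form, says that for every $\gamma>0$ there is an $n$ for which it is NP-hard to distinguish two cases: some labeling satisfies at least a $1-\gamma$ fraction of the edges, or none satisfies more than a $\gamma$ fraction.

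\paragraph{Mossel's theorem}
(\cite{mossel}; see \cite[Theorem 2.5]{am}). Let $\mu$ be a pairwise independent distribution on $\{0,1\}^k$ with full support and equal marginals, and let $\eta>0$. There exist $\theta>0$ and $K$, independent of $n$, with the following property. Draw $x^1,\dots,x^k\in\{0,1\}^n$ so that the $n$ tuples $(x_a^1,\dots,x_a^k)$ are independent with law $\mu$. If $F:\{0,1\}^n\to[0,1]$ has low-degree influences $\mathrm{Inf}_a^{\le K}(F)<\theta$ for all $a$, then
\[
\E\prod_{l=1}^kF(x^l)\ge(\E F)^k-\eta .
\]
Influences are taken under the law of $x^1$. They are convex in $F$, each is at most one, and their sum is at most $K$.

\paragraph{Construction.}
Let $k=d-1$, $b=1/(k-1)$ and $\eta=1/m^2$, where $m$ is a large integer. Let $\mu_0$ give the all-ones vector with probability $b^2$, and otherwise a uniformly random unit vector. Each coordinate has mean $b^2+(1-b^2)/k=b$, and any two coordinates are both one with probability $b^2$. So $\mu_0$ is pairwise independent, and so is
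\[
\mu=(1-\eta)\mu_0+\eta\,\mathrm{Bern}(b)^{\otimes k}.
\]
The law $\mu$ has full support and gives the zero vector probability at most $\eta$. Take $\theta$ and $K$ from Mossel's theorem, and take a unique game with $\gamma=\min\{\eta/k,\ \eta\theta^2/(4K)\}$.

For each $(v,x)\in\mathcal V\times\{0,1\}^n$, create $m^2(k-2)^{n-|x|}$ sources called \emph{hubs of type $(v,x)$}, where $|x|$ counts the ones in $x$. Let $M$ be the number of hubs. A uniformly random hub has $v$ uniform and $x\sim\mathrm{Bern}(b)^{\otimes n}$. Each hub has weight $\eta/M$.

Consider the following experiment. Choose $u\in\mathcal U$ uniformly, and choose $k$ independent uniform neighbors $v_1,\dots,v_k$. Draw $x^1,\dots,x^k$ as above. For each $l$, choose a uniform hub of type $(v_l,x^l\circ\varphi_{uv_l})$. For every outcome of the experiment, create $M/\eta$ sources called \emph{clients}, which share the probability of the outcome equally as their weights.

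Set $p_{ji}=1$ if $j=i$, or if $j$ is one of the hubs chosen for client $i$. All other entries are zero. The degree is at most $k+1=d$, and the instance has polynomial size. The clients have total weight one, and each has weight at most $\eta/M$.

\paragraph{Completeness.}
Suppose that $\ell$ satisfies at least a $1-\gamma$ fraction of the edges. Let $\mathcal C$ be the set of hubs of type $(v,x)$ with $x_{\ell(v)}=1$, so that $|\mathcal C|=bM$. A client has a hub in $\mathcal C$ if its $k$ edges are satisfied and $(x^1_{\ell(u)},\dots,x^k_{\ell(u)})\ne0$. So the clients with no hub in $\mathcal C$ have weight at most $k\gamma+\eta\le2\eta$.

Schedule in rounds of length $L=(b+1/m)M\le2M$. Each round serves $\mathcal C$ in a fixed order, and then serves the next $M/m$ hubs of a round robin over all hubs. Clients with a hub in $\mathcal C$ have average age at most $(L+1)/2$. The other sources have total weight at most $3\eta$ and age at most $mL$. Hence
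\begin{equation}\label{eq:yes}
J^{opt}\le M\Big(\frac1{2(k-1)}+\frac8m\Big).
\end{equation}

\paragraph{Soundness.}
Suppose that no labeling satisfies more than a $\gamma$ fraction of the edges. Let $\mathcal S$ be any set of hubs. Let $F_v(x)$ be the fraction of hubs of type $(v,x)$ that are outside $\mathcal S$, and put $F_u(x)=\E_{v\sim u}F_v(x\circ\varphi_{uv})$. The clients with no hub in $\mathcal S$ have total weight $\E_u\E\prod_lF_u(x^l)$.

Call $u$ \emph{influential} if $\mathrm{Inf}_a^{\le K}(F_u)\ge\theta$ for some $a$, and label it by such an $a$. By convexity, at least a $\theta/2$ fraction of its neighbors $v$ satisfy $\mathrm{Inf}^{\le K}_{\varphi_{uv}^{-1}(a)}(F_v)\ge\theta/2$. Label each $v$ uniformly among its at most $2K/\theta$ coordinates of influence at least $\theta/2$, or arbitrarily if there are none. In expectation, this satisfies at least a $\theta^2/(4K)$ fraction of the edges at each influential $u$. By the choice of $\gamma$, at most an $\eta$ fraction of $\mathcal U$ is influential.

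We have $\E_u\E F_u=1-|\mathcal S|/M$. By Mossel's theorem and Jensen's inequality, the clients with no hub in $\mathcal S$ therefore have weight at least $(1-|\mathcal S|/M)^k-2\eta$.

In any $t\le M$ consecutive slots, at most $t$ hubs transmit, and the clients that transmit have total weight at most $\eta$. So under every policy, in every slot after the $M$-th, the clients of age greater than $t$ have weight at least $(1-t/M)^k-3\eta$. Summing over $t=0,\dots,M-1$ gives
\begin{equation}\label{eq:no}
J^{opt}\ge M\Big(\frac1{k+1}-3\eta\Big).
\end{equation}
As $m\to\infty$, the ratio of the bounds \eqref{eq:no} and \eqref{eq:yes} tends to $2(k-1)/(k+1)=2-4/d$. It therefore exceeds $\alpha$ for a large enough constant $m$, which proves the theorem. \qed

\end{document}
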